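# A Nonlinear Bernstein Theorem for Forward Performance Processes under Infinitely Many Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines all Markovian forward exponential utilities in an incomplete market with an unending sequence of defaults. The coefficients are uniformly bounded and nondegenerate, but otherwise arbitrary, functions of the number of defaults and of a finite-state factor. Portfolio constraints are convex and uniformly bounded. The utilities solve an infinite, ill-posed system of nonlinear Bellman equations that is coupled in one direction across defaults. We show that the decay rate of any such utility converges under its own pricing measure, and that the law of the limit determines the utility. The limit lies in an explicit set, formed by a half-line and the record values of a sequence of Perron eigenvalues. A law on this set occurs if and only if it puts mass above each of these eigenvalues. The correspondence is a homeomorphism, and no growth condition is imposed on the utilities. Point masses give the solutions of the ergodic system, which exist without any monotonicity of the risk premia. Bernstein's theorem on completely monotone functions is a special case.

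## 1 Introduction

A default moves the prices of the surviving assets, their future returns, and the likelihood of the next default. Portfolio problems with this kind of contagion are usually solved by induction on the number of defaults. One treats the market after the last default and works back to the present. See [12] for the approach by backward stochastic differential equations (BSDEs), and [4, 5] for Markovian models. These works fix a terminal date and a terminal utility.

Forward performance processes, due to Musiela and Zariphopoulou (see [17]), dispense with the terminal date. The Bellman equation is then ill-posed, and a basic problem is to find all of its solutions. Measure representations are known for time-monotone criteria [17], and for complete markets and certain homothetic factor models [1, 18]. In each case a change of variables makes the equation linear and a theorem of Widder type applies; see also [2] for recursive criteria. Without such a change of variables, particular solutions have been obtained from ergodic BSDEs [6, 11, 16]. Žitković [19] characterizes exponential forward utilities by duality in general markets, but does not identify the Markovian ones.

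Chong, Dumitrescu, Liang and Ng [8] introduced forward exponential utilities for a market with $m$ defaults. Their construction is forward in time, but it still proceeds backward from the $m$-th default, and their ergodic constant is that of the market in which no default remains. They solve their ergodic system under a monotonicity condition on the risk premia. They trace the need for this condition to the one-directional coupling of the equations, and ask for methods that can handle such coupling.

In this article we remove the last default and find every solution of the resulting one-directional system. Our factor is a finite-state chain, as in [11], whose dynamics may change at each default. The diffusion factor of [8] is not covered.

Consider a forward utility $U_t(x)=-\exp(-\gamma x+y(t,J_t))$, where $J_t$ records the number of defaults and the factor. Its marginal utility defines a pricing measure $\mathbb Q$. Under $\mathbb Q$, the decay rate $-\partial_t y(t,J_t)$ converges. Let $\nu$ be the law of the limit. Our main result, Theorem 4.5, holds for uniformly bounded and nondegenerate coefficients and uniformly bounded convex constraints. It states that $y\mapsto\nu$ is a homeomorphism onto an explicit set of probability measures.

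No relation between the coefficients in different default regimes is assumed. The ergodic solutions correspond to point masses (Corollary 4.6). With constant coefficients and no factor, the investor may choose any law, other than $\delta_0$, for the long-run default frequency under $\mathbb Q$, and this choice fixes her Markovian preferences for all time (Corollary 4.7). For unbounded constraint sets we classify the solutions with bounded decay rate (Corollary 4.8).

With no trading, no factor and unit intensity, the system says that $e^{-t+y(t,0)}$ is completely monotone, and the theorem is Bernstein's [3]. Linear extensions of that theorem are classical [13], as is the role of dominant eigenvalues in reducible linear systems (see [7]). A related representation for the viscous Burgers equation rests on the Cole–Hopf transformation [10]. We are not aware of a published classification for a nonlinear system of the present kind.

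There are two main difficulties. First, the investor hedges defaults, so sums of solutions are in general not solutions and Choquet theory is unavailable. We keep one idea from the linear theory, the comparison of a solution with its time shifts [14], and turn it into a supermartingale inequality.

Second, two solutions with the same $\nu$ must be compared along different random paths. We pair them in the spirit of Lasry and Lions [15]. At the $n$-th default their decay rates differ by $O(n^{-1/2})$, by a Riccati estimate like that of stochastic localization [9], and their default times differ by $O(n^{1/2})$. The product of these differences is therefore of order one, whereas uniqueness requires it to vanish. A weak convergence argument closes this gap.

Section 2 describes the market. Section 3 derives the forward system and the pricing measure. Section 4 contains the classification and its consequences, and Section 5 concludes. The longer proofs are in the appendices.

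## 2 Model Formulation

### 2.1 Preliminaries

Let $I$ be a finite nonempty set and $\mathsf S=\{0,1,2,\dots\}\times I$. A state $j=(n,i)$ consists of the number of defaults and the value of the factor. We call $\mathsf S_n=\{n\}\times I$ *level $n$*. A default moves $j=(n,i)$ to $j^+=(n+1,\varphi^n(i))$, where the maps $\varphi^n:I\to I$ are arbitrary.

We write $j\to k$ if $k=j^+$ (a *default edge*) or if $k\ne j$ lies in the level of $j$ (a *switching edge*). For a function $f$ on $\mathsf S$, set
$$\nabla_{jk}f=f(k)-f(j),\qquad \operatorname{osc}_n f=\max_{\mathsf S_n}f-\min_{\mathsf S_n}f .$$
Unless otherwise indicated, $\sum_k$ runs over the $k$ with $j\to k$.

Under $\mathbb P$, let $J=(N,\Phi)$ be a Markov chain on $\mathsf S$ started at $j_0=(0,i_0)$. In state $j$ it follows the switching edge $j\to k$ at rate $\rho_{jk}$. A default with loss in $dl$ occurs at rate $\lambda_j(dl)$, where $\lambda_j$ is a finite measure on a Polish space $E$. Denote the default times by $T_1<T_2<\cdots$, and the counting measure of default times and losses by $\mathcal N(dt,dl)$. Let $W$ be an independent multidimensional Brownian motion, and let $\mathbb G=(\mathcal G_t)_{t\ge0}$ be generated by $W$, $J$ and $\mathcal N$.

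### 2.2 Market Model

A strategy is a predictable process $\pi$ of amounts invested in the risky assets, with $\pi_t\in\Pi_{J_{t-}}$. As in [8], wealth evolves by
$$dX^\pi_t=\pi_t\cdot\Big(\mu_j\,dt+\sigma_j\,dW_t+\int_E\beta_j(l)\,\mathcal N(dt,dl)\Big),\qquad j=J_{t-}.$$
The next assumption is in force throughout, except that Corollary 4.8 relaxes its third part.

**Assumption 2.1.** There is $K_0\ge1$ such that, for all states $j$ and all switching edges $j\to k$:

1. $\rho_{jk}$ and $\lambda_j(E)$ lie in $[1/K_0,K_0]$;
2. $|\mu_j|$, $|\sigma_j|$ and $\sup_l|\beta_j(l)|$ are at most $K_0$, and $\sigma_j\sigma_j^\top\ge K_0^{-1}\mathrm{Id}$;
3. $\Pi_j$ is closed, convex, contains $0$, and lies in the ball of radius $K_0$.

Fix a risk aversion $\gamma>0$. Positive constants $c,C$ depend only on $K_0$, $\gamma$ and $|I|$, unless further dependence is indicated.

## 3 Markovian Forward Utility Preferences

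### 3.1 The Forward System

**Definition.** Let $y:(0,\infty)\times\mathsf S\to\mathbb R$ be continuous in $t$, with $y(0,j_0):=y(0+,j_0)=0$. The random field
$$U_t(x)=-\exp\big(-\gamma x+y(t,J_t)\big)\tag{3.1}$$
is a *Markovian forward exponential utility* if $\mathbb E[U_t(X^\pi_t)\mid\mathcal G_s]\le U_s(X^\pi_s)$ for all strategies $\pi$ and all $0\le s\le t$, and one strategy $\pi^*$ gives equality for all $s\le t$. The conditional expectation may equal $-\infty$.

Put
$$F_j(\pi)=\tfrac{\gamma^2}{2}|\sigma_j^\top\pi|^2-\gamma\pi\cdot\mu_j,\qquad D_j(\pi)=\int_Ee^{-\gamma\pi\cdot\beta_j(l)}\lambda_j(dl),$$
$$b_j=\min_{\Pi_j}F_j-\lambda_j(E)-\sum_{k\ne j^+}\rho_{jk},\qquad B=\sup_j|b_j| .$$
On switching edges let $G_{jk}(p)=\rho_{jk}e^p$, and on default edges let
$$G_{jj^+}(p)=\min_{\pi\in\Pi_j}\{F_j(\pi)+e^pD_j(\pi)\}-\min_{\Pi_j}F_j .$$
Denote the unique minimizer in the first minimum by $\pi_j(p)$. The *forward system* is
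$$\partial_ty(t,j)+b_j+\sum_kG_{jk}\big(\nabla_{jk}y(t,\cdot)\big)=0,\qquad t>0,\ j\in\mathsf S.\tag{3.2}$$
Let $\mathcal Y$ be the set of all its $C^1$ solutions with $y(0+,j_0)=0$. We give $\mathcal Y$ the topology of locally uniform convergence on $(0,\infty)\times\mathsf S$.

Let $M_n$ be the matrix on $\mathsf S_n$ with diagonal entries $b_j$ and off-diagonal entries $\rho_{jk}$. Write $u=e^y$, and let $u_n$ be its restriction to level $n$. Then (3.2) reads
$$\partial_tu_n+M_nu_n+\Gamma_n(u)=0,\tag{3.3}$$
where
$$\Gamma_n(u)(j)=\min_{\pi\in\Pi_j}\big\{(F_j(\pi)-\min F_j)\,u(j)+D_j(\pi)\,u(j^+)\big\}.$$
This form makes sense for $u\ge0$, and then $c\,u(j^+)\le\Gamma_n(u)(j)\le C\,u(j^+)$.

**Lemma 3.1.** Each $G=G_{jk}$ is $C^1$, has derivative $g=g_{jk}>0$, and satisfies $ce^p\le G(p)\le Ce^p$. There is $\kappa\in(0,1]$, common to all edges, such that
$$\kappa\xi\le\log g(p+\xi)-\log g(p)\le\xi\qquad(\xi\ge0).\tag{3.4}$$

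*Proof.* See Appendix A.1. ∎

Thus $G$ is a convex function of $e^{\kappa p}$ and a concave function of $e^p$. Integrating (3.4) gives, with $G(-\infty)=0$,
$$\kappa^{-1}g(p)(e^{\kappa\xi}-1)\le G(p+\xi)-G(p)\le g(p)(e^\xi-1),\qquad \xi\in[-\infty,\infty).\tag{3.5}$$
It also gives $\kappa G\le g\le G$ and $|g(p)-g(p')|\le|G(p)-G(p')|$.

### 3.2 The Pricing Measure and the Verification Theorem

For $y\in\mathcal Y$ define
$$A(t,j)=-\partial_ty(t,j),\qquad q_{jk}(t)=g_{jk}\big(\nabla_{jk}y(t,\cdot)\big),\qquad \mathcal Lf(j)=\sum_kq_{jk}\nabla_{jk}f .$$
By (3.2), $A$ is $C^1$ in $t$. The inequality $g\le G$ and differentiation of (3.2) give
$$0<\sum_kq_{jk}(t)\le A(t,j)+B,\qquad(\partial_t+\mathcal L)A=0.\tag{3.6}$$

Let $\mathbb Q^{s,j}$ be the law of the chain with rates $q$ started at $(s,j)$, where $s>0$, and let $\mathbb Q=\mathbb Q^{0,j_0}$. The start at time zero is legitimate because
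$$\int_0^\varepsilon\sum_kq_{j_0k}(t)\,dt\le B\varepsilon-y(\varepsilon,j_0).\tag{3.7}$$
All rates are positive, so $\mathbb Q(J_s=j)>0$ for all $s>0$ and all $j$. Write $A_t=A(t,J_t)$, and let $(\mathcal J_t)$ be the filtration of $J$.

**Lemma 3.2.** Under $\mathbb Q$ and each $\mathbb Q^{s,j}$, almost surely the chain does not explode, $A_t$ converges to a finite limit $A_\infty$, and $J$ is constant on arbitrarily long and arbitrarily late intervals.

*Proof.* See Appendix A.2. ∎

**Theorem 3.3.** Under Assumption 2.1, (3.1) is a Markovian forward exponential utility if and only if $y\in\mathcal Y$. In that case an optimal strategy is
$$\pi^*_t=\pi_j\big(y(t,j^+)-y(t,j)\big),\qquad j=J_{t-}.$$
On each finite horizon, $\mathbb Q$ is the law of $J$ under the measure with density process $U_t(X^{\pi^*}_t)/U_0(X_0)$.

*Proof.* See Appendix A.3. ∎

This density is also the normalized marginal utility of optimal wealth. We therefore call $\mathbb Q$ the *pricing measure* of $y$.

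## 4 Classification of Forward Exponential Utilities

### 4.1 The Limiting Decay Rate

Fix $y\in\mathcal Y$, and let $\nu_y$ be the law of $A_\infty$ under $\mathbb Q$. Define
$$\zeta(t,j)^2=\sum_kq_{jk}(t)\big(\nabla_{jk}A(t,\cdot)\big)^2,\qquad\zeta_t=\zeta(t,J_t)\ge0,$$
$$S_t=\sup_{s\ge t}|A_s-A_\infty|,\qquad\tau_K=\inf\{t\ge1:A_t>K\}\quad(K>0).$$

**Proposition 4.1.**

(i) For $s>0$, $j\in\mathsf S$ and $h>-s$,
$$y(s+h,j)-y(s,j)\ge\kappa^{-1}\log\mathbb E^{s,j}\big[e^{-\kappa hA_\infty}\big].\tag{4.1}$$
For $h>0$ the left side is also at most $\log\mathbb E^{s,j}[e^{-hA_\infty}]$.

(ii) Each $y(\cdot,j)$ is convex, and $A(s,j)=\mathbb E^{s,j}[A_\infty]$.

(iii) There is a constant $C_K$, independent of $y$, such that
$$\mathbb E^{\mathbb Q}\Big[S_t^2+\int_t^\infty\zeta_s^2\,ds\ ;\ t<\tau_K\Big]\le\frac{C_K}{t},\qquad t\ge2.\tag{4.2}$$

*Proof.* See Appendix B.1. ∎

Let $a_n$ be the Perron eigenvalue of $M_n$, that is, its largest real eigenvalue. The sequence $(a_n)$ is bounded; put $a_*=\sup_na_n$. Call $n$ a *record* if $a_n>a_{n'}$ for all $n'<n$, so that $0$ is a record. Define the closed set
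$$\Sigma=\{a_n:n\text{ is a record}\}\cup[a_*,\infty).$$
Let $\mathcal P$ be the set of probability measures $\nu$ on $\Sigma$ such that
$$\nu\big((a_n,\infty)\big)>0\quad\text{for every }n,$$
with the topology of weak convergence.

**Proposition 4.2.** We have $\nu_y\in\mathcal P$. Moreover, for every $n$,
$$\{N_\infty>n\}=\Big\{A_\infty>\max_{n'\le n}a_{n'}\Big\}\qquad\mathbb Q\text{-a.s.}\tag{4.3}$$

*Proof.* See Appendix B.2. ∎

For a record $n$, the mass of $\nu_y$ at $a_n$ is thus the $\mathbb Q$-probability that exactly $n$ defaults ever occur. It can be positive although $N_\infty=\infty$ under $\mathbb P$, because the two measures need only be equivalent on finite horizons.

### 4.2 Ergodic Solutions and the Default Times

**Proposition 4.3.** For every $a\in\Sigma$ there is $h^a:\mathsf S\to[0,\infty)$ with $h^a(j_0)=1$ such that $e^{-at}h^a$ solves (3.3). If $a=a_n$ for a record $n$, then $h^a$ is positive exactly on the levels $0,\dots,n$. Otherwise it is positive everywhere.

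For $a>a_*$, let $\mathcal L^a$ be the generator with rates $q^a_{jk}=g_{jk}(\nabla_{jk}\log h^a)$. There is a function $\phi^a$ with $\mathcal L^a\phi^a=1$ and $\phi^a(j_0)=0$. On compact subsets of $(a_*,\infty)$, both $\nabla_{jk}\log h^a$ and $\nabla_{jk}\phi^a$ are bounded and Lipschitz in $a$, uniformly over all edges.

*Proof.* See Appendix B.3. ∎

The functions $\phi^a$ depend only on the market. They locate the default times under every pricing measure.

**Proposition 4.4.** For every $y\in\mathcal Y$, the sequence
$$n^{-1/2}\big(T_n-\phi^{A_\infty}(n,i_0)\big),\qquad n\ge1,$$
is tight under $\mathbb Q$ on the event $\{A_\infty>a_*\}$.

*Proof.* See Appendix B.4. ∎

### 4.3 The Main Theorem and Its Consequences

**Theorem 4.5.** Under Assumption 2.1, the map $y\mapsto\nu_y$ is a homeomorphism from $\mathcal Y$ onto $\mathcal P$. In particular, for each $\nu\in\mathcal P$ there is exactly one Markovian forward exponential utility whose limiting decay rate has law $\nu$ under its pricing measure, and every such utility arises in this way. Moreover,
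$$\Big(\int e^{-\kappa at}\,\nu_y(da)\Big)^{1/\kappa}\le e^{y(t,j_0)}\le\int e^{-at}\,\nu_y(da),\qquad t\ge0.\tag{4.4}$$

*Proof.* See Appendix B.5. ∎

**Remark.** Suppose that there is no factor, and write $y_n=y(\cdot,n)$. Then (3.2) is the recursion
$$y_{n+1}=y_n+G_{n,n+1}^{-1}(-\dot y_n-b_n),$$
which runs forward in the number of defaults. Theorem 4.5 classifies the pre-default curves $y_0$ for which the recursion never breaks down.

If also $\Pi_j=\{0\}$ and $\lambda_j(E)=1$, then $\kappa=1$, $\Sigma=[-1,\infty)$ and $e^{-t}u_n=(-d/dt)^n(e^{-t}u_0)$. In this case (4.4) is Bernstein's representation of a completely monotone function.

The counterpart of the ergodic system of [8] is
$$b_j+\sum_kG_{jk}(\nabla_{jk}w)=a,\qquad j\in\mathsf S.\tag{4.5}$$

**Corollary 4.6.** Under Assumption 2.1, (4.5) has a solution $w:\mathsf S\to\mathbb R$ if and only if $a>a_n$ for all $n$. The solution is unique up to one additive constant.

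*Proof.* If $w$ solves (4.5), then $y=w-w(j_0)-at$ lies in $\mathcal Y$ and has $\nu_y=\delta_a$. Theorem 4.5 gives necessity and uniqueness. Proposition 4.3 gives existence. ∎

**Corollary 4.7.** Suppose that Assumption 2.1 holds, that $|I|=1$, and that the coefficients and constraints do not depend on $n$. Then $\Theta=\lim_{t\to\infty}N_t/t$ exists $\mathbb Q$-a.s. for every $y\in\mathcal Y$. Every probability measure on $[0,\infty)$ other than $\delta_0$ is the law of $\Theta$ for exactly one Markovian forward exponential utility.

*Proof.* Here $a_n=b$ for all $n$, and $\Sigma=[b,\infty)$. The default intensity under $\mathbb Q$ is $\chi(A_{t-})$, where $\chi(a)=g(G^{-1}(a-b))$ extends to a homeomorphism from $[b,\infty)$ onto $[0,\infty)$. The martingale law of large numbers gives $\Theta=\chi(A_\infty)$. Now apply Theorem 4.5. ∎

**Corollary 4.8.** Keep parts 1 and 2 of Assumption 2.1, and let the $\Pi_j$ be arbitrary closed convex sets containing $0$. Then $y\mapsto\nu_y$ is a bijection from $\{y\in\mathcal Y:\sup A<\infty\}$ onto the compactly supported members of $\mathcal P$. Each such $y$ defines a forward utility for the class of bounded strategies.

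*Proof.* Under Assumption 2.1, Proposition 4.1(ii) shows that $A\le K$ everywhere if and only if $\nu_y((K,\infty))=0$.

For general $\Pi_j$, we have $G_{jj^+}(p)\to\infty$ as $p\to\infty$, and $\pi_j(p)$ is bounded when $p$ is bounded above. Both statements are uniform in $j$. Given $K$, intersect every $\Pi_j$ with a sufficiently large ball. This leaves $b_j$ unchanged, leaves $G_{jj^+}$ unchanged where it is at most $K+B+1$, and can only increase it elsewhere. The two markets therefore have the same solutions with $A\le K$, with the same rates $q$. Apply Theorems 3.3 and 4.5, noting that the ball can be taken arbitrarily large. ∎

## 5 Concluding Remarks

Under Assumption 2.1, the one-directional system without a last default has a half-line of ergodic constants. Its general solution is indexed by a probability measure, although superposition fails. The measure has a direct meaning: it is the law, under the investor's own prices, of the rate at which her utility eventually decays.

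Three questions remain open here. The first is the classification with a diffusion factor. The second is the case of unbounded constraints together with unbounded decay rates. The third is whether a solution is determined by its values on a bounded time interval, as a completely monotone function is.

## References

[1] L. Avanesyan, M. Shkolnikov and R. Sircar. Construction of a class of forward performance processes in stochastic factor models, and an extension of Widder's theorem. *Finance Stoch.* 24 (2020).

[2] Z. Bensaid, A. Matoussi and T. Zariphopoulou. Forward recursive aggregator systems and the forward Epstein–Zin recursive paradigm. arXiv:2609.17053.

[3] S. Bernstein. Sur les fonctions absolument monotones. *Acta Math.* 52 (1929).

[4] J. R. Birge, L. Bo and A. Capponi. Risk-sensitive asset management and cascading defaults. *Math. Oper. Res.* 43 (2018).

[5] L. Bo, H. Liao and X. Yu. Risk sensitive portfolio optimization with default contagion and regime-switching. *SIAM J. Control Optim.* 57 (2019).

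[6] G. Broux-Quemerais, S. Kaakai, A. Matoussi and W. Sabbagh. Deep numerical schemes for systems of ergodic BSDEs with applications to regime-switching forward utilities. arXiv:2606.24271.

[7] N. Champagnat and D. Villemonais. Quasi-stationary distributions in reducible state spaces. arXiv:2201.10151.

[8] W. F. Chong, R. Dumitrescu, G. Liang and K. T. H. Ng. Forward performance processes under multiple default risks. arXiv preprint, January 2026.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176 (2020).

[10] T. Gallay and A. Scheel. Viscous shocks and long-time behavior of scalar conservation laws. *Commun. Pure Appl. Anal.* 23 (2024).

[11] Y. Hu, G. Liang and S. Tang. Systems of ergodic BSDEs arising in regime switching forward performance processes. *SIAM J. Control Optim.* 58 (2020).

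[12] Y. Jiao, I. Kharroubi and H. Pham. Optimal investment under multiple defaults risk: a BSDE-decomposition approach. *Ann. Appl. Probab.* 23 (2013).

[13] S. Karlin and Z. Ziegler. Generalized absolutely monotone functions. *Israel J. Math.* 3 (1965).

[14] A. Korányi and J. C. Taylor. Minimal solutions of the heat equation and uniqueness of the positive Cauchy problem on homogeneous spaces. *Proc. Amer. Math. Soc.* 94 (1985).

[15] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007).

[16] G. Liang and T. Zariphopoulou. Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE. *SIAM J. Financial Math.* 8 (2017).

[17] M. Musiela and T. Zariphopoulou. Portfolio choice under space-time monotone performance criteria. *SIAM J. Financial Math.* 1 (2010).

[18] S. Nadtochiy and M. Tehranchi. Optimal investment for all time horizons and Martin boundary of space-time diffusions. *Math. Finance* 27 (2017).

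[19] G. Žitković. A dual characterization of self-generation and exponential forward performances. *Ann. Appl. Probab.* 19 (2009).

## Appendix A Proofs of Section 3

### A.1 Proof of Lemma 3.1

Only default edges need an argument, and we drop the index $j$. The bounds on $G$ follow from $c\le D\le C$ on $\Pi$. The minimizer $\pi(p)$ is unique, so $G$ is $C^1$ with $g(p)=e^pD(\pi(p))$.

The function $\psi=\log D$ is convex and has bounded gradient. For $q>0$, let $\hat\pi(q)$ minimize $F+q\psi$ over $\Pi$. The first-order conditions for $\pi(p)$ and $\hat\pi(g(p))$ coincide. Hence these points are equal, and
$$p=\log q-\psi(\hat\pi(q))\qquad\text{for }q=g(p).\tag{A.1}$$

Strong convexity of $F$ gives $|\hat\pi(q')-\hat\pi(q)|\le C|q'-q|$. Let $q<q'$. Adding the optimality inequalities at $q$ and $q'$ shows that $\psi(\hat\pi(q'))\le\psi(\hat\pi(q))$. Optimality at $q$ and the Lipschitz continuity of $F$ on $\Pi$ give
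$$q\big[\psi(\hat\pi(q))-\psi(\hat\pi(q'))\big]\le F(\hat\pi(q'))-F(\hat\pi(q))\le C(q'-q).$$
As a function of $\log q$, the right side of (A.1) is therefore Lipschitz with slope between $1$ and $1+C$. This proves (3.4) with $\kappa=1/(1+C)$. ∎

### A.2 Proof of Lemma 3.2

Start from $(s,j)$ with $s>0$. By (3.6), $A_t+B$ stopped at the $m$-th transition is a nonnegative martingale, for every $m$. The maximal inequality shows that $A_t$ is almost surely bounded before the explosion time. By (3.6) the total rate is then bounded, so there is no explosion. Thus $A_t+B$ is a nonnegative supermartingale, and it converges.

The transition times are those of a unit Poisson process run with the clock $\int\sum_kq_{J_tk}(t)\,dt$, which has bounded speed. If the clock stays bounded, then $J$ is eventually constant. Otherwise the arbitrarily long gaps of the Poisson process give the last assertion.

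Under $\mathbb Q$ the first transition occurs at a positive time, by (3.7), and the same conclusions follow. ∎

We will use the following consequence of Dynkin's formula and Fatou's lemma. If $f\ge0$ is locally Lipschitz in $t$ and $(\partial_t+\mathcal L)f\le-f_1\le0$ almost everywhere, then $f(t,J_t)+\int_s^tf_1(t',J_{t'})\,dt'$ is a $\mathbb Q^{s,j}$-supermartingale.

### A.3 Proof of Theorem 3.3

Take $X_0=0$ and write $V^\pi_t=-U_t(X^\pi_t)$.

*Sufficiency.* Let $y\in\mathcal Y$. By Itô's formula and (3.2), $V^{\pi^*}$ is a stochastic exponential. In state $j$, the associated change of measure gives $W$ the bounded drift $-\gamma\sigma_j^\top\pi^*$. It changes the switching rates to $q_{jk}$, and it changes the default intensity to
$$\exp\big(\nabla_{jj^+}y-\gamma\pi^*\cdot\beta_j(l)\big)\lambda_j(dl),$$
whose total mass is $q_{jj^+}$. The expectation of $V^{\pi^*}_t$ on the event of fewer than $m$ transitions by time $t$ is therefore the $\mathbb Q$-probability of that event. It tends to one by Lemma 3.2. Hence $V^{\pi^*}$ is a martingale. Denote the resulting measure on $\mathcal G_t$ by $\mathbb Q$ as well.

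For any strategy $\pi$, the $\mathbb Q$-drift of $Z=X^\pi-X^{\pi^*}$ is
$$-\gamma^{-1}(\pi-\pi^*)\cdot\nabla_\pi\big(F_j+e^{p}D_j\big)(\pi^*)\le0,\qquad p=\nabla_{jj^+}y .$$
Let $0<s<t$. Given $\mathcal G_s$, the number of defaults in $(s,t]$ has finite $\mathbb Q$-mean, by (3.6) and the supermartingale property of $A$. Thus $\mathbb E^{\mathbb Q}[Z_t-Z_s\mid\mathcal G_s]\le0$. Jensen's inequality gives
$$\mathbb E[V^\pi_t\mid\mathcal G_s]=V^\pi_s\,\mathbb E^{\mathbb Q}\big[e^{-\gamma(Z_t-Z_s)}\mid\mathcal G_s\big]\ge V_s^\pi .$$
Taking expectations and using Fatou's lemma as $s\downarrow0$ gives the case $s=0$.

*Necessity.* Fix $j$ and $0<s<t$. Let $\tau$ be the first transition after $s$, capped at $t$. If $\pi$ agrees with $\pi^*$ outside $(s,\tau]$, optional stopping for $V^{\pi^*}$ gives $\mathbb E[V^\pi_t\mid\mathcal G_\tau]=V^\pi_\tau$. On the event $\{J_s=j\}$, which has positive probability, the forward property therefore gives
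$$u(s,j)=\min_\pi\mathbb E\big[e^{-\gamma(X^\pi_\tau-X^\pi_s)}u(\tau,J_\tau)\mid\mathcal G_s\big].\tag{A.2}$$

Regard the $j$-th equation of (3.3) as a scalar Lipschitz equation, with the continuous functions $u(\cdot,k)$, $j\to k$, as data. Let $w$ be its solution on $(0,t]$ with $w(t)=u(t,j)$. Itô's formula on $[s,\tau]$ shows that the conditional expectation in (A.2) is at least $w(s)$, with equality for the pointwise minimizer. So $u(\cdot,j)=w$ on $(0,t]$, and $y\in\mathcal Y$. ∎

## Appendix B Proofs of Section 4

### B.1 Proof of Proposition 4.1

**Lemma B.1.** Let $z\ge0$ solve (3.3) on $[s,\infty)$. Suppose that $z$ is positive everywhere, or that it is positive up to some level and zero beyond it. Then $R=(z/u)^\kappa$, evaluated at $(t,J_t)$, is a $\mathbb Q^{s,j}$-supermartingale.

*Proof.* At a state $j$ with $z(j)>0$, put $p_k=\nabla_{jk}y$ and $\xi_k=\nabla_{jk}\log(z/u)\in[-\infty,\infty)$. By (3.2) and (3.5),
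$$\frac{(\partial_t+\mathcal L)R}{R}=\sum_k\Big[g_{jk}(p_k)(e^{\kappa\xi_k}-1)-\kappa\big(G_{jk}(p_k+\xi_k)-G_{jk}(p_k)\big)\Big]\le0 .$$
At any other state, $R$ vanishes there and at all successors. ∎

*Part (i).* Apply the lemma to $z(t)=u(t+h)$. The supermartingale $R(t,J_t)$ converges almost surely. By Lemma 3.2 there are arbitrarily large $t$ such that $J$ is constant between $t$ and $t+h$. For these $t$,
$$R(t,J_t)=\exp\Big(-\kappa\int_t^{t+h}A_{t'}\,dt'\Big).$$
The limit is therefore $e^{-\kappa hA_\infty}$, and Fatou's lemma gives (4.1).

For $h>0$ we have $z/u\le e^{Bh}$. The upper bound in (3.5) and the computation in Lemma B.1 show that $z/u$ is a bounded submartingale. Its limit is $e^{-hA_\infty}$, which gives the second inequality.

*Part (ii).* Taking $h<0$ in (4.1) shows that $A_\infty$, which is at least $-B$, has an exponential moment under $\mathbb Q^{s,j}$. By Jensen's inequality,
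$$y(s+h,j)\ge y(s,j)-h\,\mathbb E^{s,j}[A_\infty]\qquad\text{for all }h>-s .$$
So $y(\cdot,j)$ has a supporting line at every point, and its slope must be $-A(s,j)$. In particular $A(\cdot,j)$ is nonincreasing, and $A_t$ is an $L^2$-bounded $\mathbb Q^{s,j}$-martingale with $d\langle A\rangle_t=\zeta_t^2\,dt$.

*Part (iii).* Let $v=-\partial_tA=\mathcal LA\ge0$. By (3.4), $q_{jk}$ is locally Lipschitz, and almost everywhere $\dot q_{jk}=-\vartheta_{jk}q_{jk}\nabla_{jk}A$ with $\vartheta_{jk}\in[\kappa,1]$. Differentiating $v=\sum_kq_{jk}\nabla_{jk}A$ gives $(\partial_t+\mathcal L)v\le-\kappa\zeta^2$. Hence, with $v_t=v(t,J_t)$,
$$\mathbb E\big[(A_\infty-A_t)^2\mid\mathcal J_t\big]=\mathbb E\Big[\int_t^\infty\zeta_s^2\,ds\Bigm|\mathcal J_t\Big]\le v_t/\kappa.\tag{B.1}$$

For $1\le t<\tau_K$, the Cauchy–Schwarz inequality and (3.6) give $v_t^2\le(K+B)\zeta_t^2$. Put $f(t)=\mathbb E^{1,j}[v_t;t<\tau_K]$. Optional stopping and Jensen's inequality yield
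$$f(t)+\frac{\kappa}{K+B}\int_s^tf(t')^2\,dt'\le f(s),\qquad1\le s\le t.$$
While $f>0$, the nondecreasing function $1/f$ thus has derivative at least $\kappa/(K+B)$ almost everywhere. So $f(t)\le(K+B)/(\kappa(t-1))$ for every $j$. Average over $J_1$, and apply (B.1) and Doob's inequality. ∎

### B.2 Proof of Proposition 4.2

Let $\ell_n$ be the positive left Perron vector of $M_n$. By (3.3),
$$\frac d{dt}\big(e^{a_nt}\ell_n\cdot u_n\big)=-e^{a_nt}\,\ell_n\cdot\Gamma_n(u).\tag{B.2}$$
Equivalently, $A(t,j)-a_n$ and $G_{jj^+}(\nabla_{jj^+}y)$ have the same average over level $n$ with weights $\ell_n(j)u(t,j)$. Hence
$$\max_{\mathsf S_n}A(t,\cdot)\ge a_n,\qquad\max_{j\in\mathsf S_n}q_{jj^+}(t)\ge\kappa\Big(\min_{\mathsf S_n}A(t,\cdot)-a_n\Big).\tag{B.3}$$

**Lemma B.2.** Let $j,k\in\mathsf S_n$ and $A(t,j)\le K$. Then:

(i) $|y(s,k)-y(s,j)|\le C_K$ for all $s\ge t$;

(ii) $\mathbb Q^{t,j}(J_s=k)\ge c_K(s-t)$ for $t\le s\le t+1$;

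(iii) $\mathbb Q^{t,j}(N_{t+1}>n)\ge c_K\big(\min_{\mathsf S_n}A(t+1,\cdot)-a_n\big)$.

*Proof.* We have $A(s,j)\le K$ for $s\ge t$, so (3.2) bounds $y(s,k)-y(s,j)$ from above. For $k\ne j$, (3.3) gives $\partial_tu(\cdot,k)\le Bu(\cdot,k)-c\,u(\cdot,j)$. Therefore
$$u(s,k)\ge c\int_0^1e^{-Bh}u(s+h,j)\,dh\ge c_K\,u(s,j).$$
This proves (i).

By (i), the rate from $j$ to $k\neq j$ is at least $c_K$. By (i) and (3.6), the total rates out of $j$ and out of $k$ have integrals at most $C_K$ over $[t,t+1]$. Considering paths with at most one transition proves (ii).

The probability in (iii) equals $\int_t^{t+1}\sum_{k\in\mathsf S_n}\mathbb Q^{t,j}(J_s=k)\,q_{kk^+}(s)\,ds$. Now use (ii), (B.3) and the monotonicity of $A$ in time. ∎

**Lemma B.3.** Let $f$ be continuous in $t$, and suppose that $f(t,J_t)\to f_\infty\in[-\infty,\infty]$ $\mathbb Q$-a.s. Then $f(t+1,(N_t,i))\to f_\infty$ $\mathbb Q$-a.s. for each $i\in I$.

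*Proof.* Composing with $\arctan$, we may assume that $f$ is bounded. Let $O_s$ be the oscillation of $f(t,J_t)$ over $t\ge s$. On $\{A_t\le K\}$, for $t\ge s$, Lemma B.2(ii) gives
$$c_K\big|f(t+1,(N_t,i))-f(t,J_t)\big|\le\mathbb E^{\mathbb Q}[O_s\mid\mathcal J_t].$$
Let $t\to\infty$ through the rationals, so that the right side tends to $O_s$, and then let $s\to\infty$. Right-continuity extends the conclusion to all $t$. ∎

We now prove the proposition through two claims.

*Almost surely, $N_\infty>n$ implies $A_\infty>a_n$.* Otherwise, by the strong Markov property at $T_{n+1}$, there are $s>0$ and $j\in\mathsf S_n$ with $\mathbb Q^{s,j^+}(A_\infty\le a_n)>0$. By (4.1), $e^{a_nt}u(t,j^+)$ is then bounded away from zero for $t\ge s$. So the right side of (B.2) stays below a negative constant, which contradicts $u>0$.

*Almost surely, $N_\infty=n$ implies $A_\infty=a_n$.* By Lemma B.2(i), the nonincreasing functions $A(\cdot,j)$, $j\in\mathsf S_n$, have a common limit. It is at least $a_n$ by (B.3). If it exceeds $a_n$, then Lemma B.2(iii) shows that the chain leaves level $n$ almost surely.

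The two claims give (4.3). They also show that $N_\infty$ is a record when it is finite, and that $A_\infty\ge a_*$ when it is infinite. Thus $A_\infty\in\Sigma$. Since $\mathbb Q(N_\infty>n)>0$ for all $n$, we get $\nu_y\in\mathcal P$. ∎

### B.3 Proof of Proposition 4.3

**Lemma B.4.** Let $L$ be a generator on our edges, whose rates on the edges starting in level $n$ lie in $[1/K,K]$. There is $\theta=\theta_K<1$ such that, for all $f$,
$$\operatorname{osc}_nf\le\theta\operatorname{osc}_{n+1}f+C_K\max_{\mathsf S_n}|Lf| .$$
On each of those edges, $|\nabla_{jk}f|\le\operatorname{osc}_{n+1}f+C_K\max_{\mathsf S_n}|Lf|$.

*Proof.* Run the chain with generator $L$ until it leaves level $n$. The mean exit time is at most $K$. By Dynkin's formula, $f(j)$ differs from the mean of $f$ at the exit state by at most $K\max_{\mathsf S_n}|Lf|$. From every starting state, the chain exits to $(n,i_0)^+$ with probability at least some $1-\theta>0$. Both bounds follow. ∎

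Let $a>a_n$, and let a positive vector $h_{n+1}$ on level $n+1$ be given. The matrix $(a-M_n)^{-1}$ has positive entries. So the continuous map $h_n\mapsto(a-M_n)^{-1}\Gamma_n(h)$ sends all positive vectors into a compact box of positive vectors, and it has a fixed point. This solves the stationary equation on level $n$.

If $a=a_n$ for a record $n$, take $h=0$ beyond level $n$ and the right Perron vector on level $n$. Solve downward and normalize.

Suppose instead that $a>a_n$ for all $n$. Start from $h=1$ on level $m$ and solve downward. On the levels below $m$, (4.5) bounds every increment of $\log h$ from above. In particular the oscillation on each of these levels is at most some $C_a$. By the averaging identity behind (B.3), some default edge out of level $n$ has $G\ge a-a_n$. For $n<m-1$, all default increments out of level $n$ are therefore at least $\log(a-a_n)-C_a$. Normalize at $j_0$ and take a diagonal limit as $m\to\infty$. This yields $h^a>0$, and the bounds on the increments are uniform for $a$ in a compact subset of $(a_*,\infty)$.

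Fix such a compact set. For $a,a'$ in it, the mean value theorem shows that $f=\log h^a-\log h^{a'}$ satisfies $Lf=a-a'$, where $L$ has rates bounded above and away from zero. The oscillations of $f$ are bounded, so iterating Lemma B.4 gives $|\nabla_{jk}f|\le C|a-a'|$.

Next solve $\mathcal L^a\phi=1$ on the levels below $m$, with $\phi=0$ on level $m$. Lemma B.4 bounds the increments uniformly in $m$, and a normalized diagonal limit gives $\phi^a$. Finally,
$$\mathcal L^a(\phi^a-\phi^{a'})=(\mathcal L^{a'}-\mathcal L^a)\phi^{a'}=O(|a-a'|).$$
One more iteration of Lemma B.4 gives the Lipschitz bound for $\nabla_{jk}\phi^a$. ∎

### B.4 Proof of Proposition 4.4

Fix a compact interval $\mathcal K\subset(a_*,\infty)$. Write $a=A_\infty$ and work on $\{a\in\mathcal K\}$. In the pathwise estimates below, constants may be random but do not depend on $t$ or $n$. Put
$$\Xi_t=t^{1/3}+\int_1^tS_s\,ds .$$
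The events $\{\tau_K=\infty\}$ increase to an event of full probability. So (4.2) shows that the family $\Xi_t/\sqrt t$, $t\ge2$, is tight.

*Step 1: Spacing of the defaults.* The total rate is bounded on $[1,\infty)$, so there are $O(t)$ transitions up to time $t$. By Lemma B.3 applied to $A$, and by Lemma B.2(iii), the probabilities $\mathbb Q(N_{m+1}>N_m\mid\mathcal J_m)$ have a positive lower limit as $m\to\infty$. The martingale law of large numbers now gives $T_n\asymp n$.

For fixed $\varepsilon>0$, consider the event that these probabilities exceed $\varepsilon$ during $\lceil2\varepsilon^{-1}\log m\rceil$ successive periods from time $m$, and that no default occurs in them. It has probability at most $m^{-2}$. By the Borel–Cantelli lemma, $T_{n+1}-T_n=O(\log n)$.

Summing (4.2) over dyadic intervals gives $\int_1^\infty t^{3/4}\zeta_t^2\,dt<\infty$ almost surely. The default intensity is bounded, so also $\sum_{T_n>1}T_n^{3/4}\zeta_{T_n-}^2<\infty$. Define
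$$Z_n=\zeta_{T_{n+1}-}+\int_{T_n}^{T_{n+1}}\zeta_t\,dt .$$
Then $\sum_nn^{1/2}Z_n^2<\infty$. Hence $Z_n\to0$ and, by the Cauchy–Schwarz inequality,
$$\sum_{1\le m\le n}Z_m=O(n^{1/4}).\tag{B.4}$$

*Step 2: The local shape of $y$.* Let $f_t=y(t,\cdot)-\log h^a$ and $o_t=\operatorname{osc}_{N_t}f_t$. By Lemma B.2(i), for $t\ge1$ the process $o_t$ is bounded and the switching rates out of $J_t$ are bounded away from zero. Hence
$$\operatorname{osc}_{N_t}A(t,\cdot)\le C\zeta_t .$$
In particular $|\dot o_t|\le C\zeta_t$ almost everywhere between defaults.

At time $t=T_{n+1}$, Lemma B.2(i) bounds the oscillation of $y(t,\cdot)$ on both levels $n$ and $n+1$. The increment along the default edge just used is bounded above, because $A_{t-}$ is bounded. For large $n$, Lemma B.3 and monotonicity in time give $\min_{\mathsf S_n}A(t,\cdot)\ge(a+a_*)/2$. By (B.3), some default increment out of level $n$ is then bounded below. So all increments of $y(t,\cdot)$ on edges starting in level $n$ are bounded.

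By the mean value theorem, $Lf_t=A(t,\cdot)-a$ on level $n$, for a generator $L$ as in Lemma B.4. Set $\bar o_n=\sup_{[T_n,T_{n+1})}o$. For large $n$ we obtain
$$\bar o_n\le\theta\,\bar o_{n+1}+C(S_{T_n}+Z_n).$$
Since $\bar o_n$ is bounded and $S$ is nonincreasing, iteration gives
$$\bar o_n\le CS_{T_n}+C\sum_{m\ge n}\theta^{m-n}Z_m .$$
For large $n$ and $s\in[T_n,T_{n+1})$ we have $T_n\ge s/2$. Together with the bound on the gaps and (B.4), this gives $\int_1^to_s\,ds\le C\,\Xi_t$.

On a switching edge out of $J_s$, the values of $g$ at the increments of $y$ and of $\log h^a$ differ by at most $Co_s$, and so do the values of $G$. Subtracting (4.5) from (3.2) then shows that the values of $G$ on the default edge differ by at most $S_s+Co_s$. Since $|g(p)-g(p')|\le|G(p)-G(p')|$, we conclude that
$$\int_1^t\sum_k\big|q_{J_sk}(s)-q^a_{J_sk}\big|\,ds\le C\,\Xi_t.\tag{B.5}$$

*Step 3: A martingale approximation.* The parameter $a$ is not adapted, so we replace it by the projection $\hat a_s$ of $A_{s-}$ onto $\mathcal K$. Define
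$$H_t=\sum_{1<s\le t}\big(\phi^{\hat a_s}(J_s)-\phi^{\hat a_s}(J_{s-})\big)-\int_1^t\mathcal L\phi^{\hat a_s}(J_s)\,ds .$$
This is a local martingale with bounded jumps. Before $\tau_K$ its predictable quadratic variation grows at most linearly, at a deterministic rate. Thus $t^{-1/2}\sup_{1\le s\le t}|H_s|$ is tight.

For $s\ge2$ we have $|\hat a_s-a|\le S_{s/2}$. There are $O(s)$ transitions up to time $s$, and $S$ is nonincreasing. By the Lipschitz bound in Proposition 4.3, replacing $\hat a_s$ by $a$ therefore changes $H_t$ by at most $C\,\Xi_t$. By (B.5), replacing $\mathcal L\phi^a$ by $\mathcal L^a\phi^a=1$ changes it by at most another $C\,\Xi_t$. Hence
$$|\phi^a(J_t)-t|\le|H_t|+C\,\Xi_t .$$
Take $t=T_n=O(n)$, and use the boundedness of $\operatorname{osc}_n\phi^a$. Since $\mathcal K$ was arbitrary, the proposition follows. ∎

### B.5 Proof of Theorem 4.5

As $s\downarrow0$, we have $\mathbb Q(J_s=j_0)\to1$. So the law of $A_\infty$ under $\mathbb Q^{s,j_0}$ converges to $\nu_y$ in total variation, and (4.4) follows from Proposition 4.1(i).

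**Step 1: Reduction of injectivity to a pathwise inequality.** Let $y^1,y^2\in\mathcal Y$ have the same measure. Take paths $J^1,J^2$ with laws $\mathbb Q^1,\mathbb Q^2$ that have the same limit $A_\infty$ and are conditionally independent given it. Put $\delta=y^2-y^1$. By Lemma B.1, the limits
$$\delta^1=\lim_t\delta(t,J^1_t)\in[-\infty,\infty),\qquad\delta^2=\lim_t\delta(t,J^2_t)\in(-\infty,\infty]$$
exist almost surely. Applying the lemma from $(s,j_0)$ and letting $s\downarrow0$ gives $\mathbb E e^{\kappa\delta^1}\le1$ and $\mathbb E e^{-\kappa\delta^2}\le1$. We will prove that
$$\delta^1\ge\delta^2\quad\text{almost surely.}\tag{B.6}$$

Granting this,
$$2\ge\mathbb E\big[e^{\kappa\delta^1}+e^{-\kappa\delta^2}\big]\ge\mathbb E\big[e^{\kappa\delta^2}+e^{-\kappa\delta^2}\big]\ge2,$$
so $\delta^1=\delta^2=0$ almost surely. Every point $(s,j)$ has positive probability under both laws. Lemma B.1 started from $(s,j)$ then gives $e^{\kappa\delta(s,j)}\ge1$ and $e^{-\kappa\delta(s,j)}\ge1$. Hence $y^1=y^2$.

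**Step 2: Proof of (B.6).** By Lemma B.3,
$$\delta\big(t+1,(N^r_t,i_0)\big)\to\delta^r,\qquad r=1,2.$$
So $\delta^1=\delta^2$ if $N^1_t=N^2_t$ at arbitrarily large times. By (4.3), $N^1_\infty=N^2_\infty$, and this covers the case where they are finite.

On the remaining event both paths have infinitely many defaults. The difference $N^1_t-N^2_t$ moves by unit steps, so it eventually has a fixed sign. Thus either $T^1_n\le T^2_n$ for all large $n$, or the reverse holds. Put $j_n=(n,i_0)$ and $t^r_n=T^r_n+1$. Then
$$\Delta_n:=\big[y^2(t^1_n,j_n)-y^2(t^2_n,j_n)\big]+\big[y^1(t^2_n,j_n)-y^1(t^1_n,j_n)\big]\longrightarrow\delta^1-\delta^2.\tag{B.7}$$

*The case $A_\infty=a_*$.* Let $P^r(t,j)$ be the probability that $A_\infty=a_*$ for the $r$-th chain started at $(t,j)$. It is continuous in $t$, as one sees by conditioning on the first transition. On the event considered, Lévy's zero–one law and Lemma B.3 give $P^r(t^r_n,j_n)\to1$. By (4.1),
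$$y^r(t',j)-y^r(t,j)\ge-a_*(t'-t)+\kappa^{-1}\log P^r(t,j)\qquad(t,t'>0).$$
Apply this to both brackets in (B.7). The linear terms cancel, so $\liminf\Delta_n\ge0$.

*The case $A_\infty>a_*$.* Put $\tilde A^r_n=A^r(t^r_n,j_n)$. By convexity,
$$\Delta_n\ge-(\tilde A^1_n-\tilde A^2_n)(T^2_n-T^1_n).$$
Suppose that $\delta^1<\delta^2$ with positive probability in this case. Exchanging the two solutions if necessary, we find an event $\Lambda$ of positive probability and constants $\varepsilon,K,n_0$ with the following property. On $\Lambda$ we have $A_\infty>a_*$ and $\tau^1_K=\tau^2_K=\infty$, and for all $n\ge n_0$,
$$\varepsilon n\le T^1_n<T^2_n<\infty,\qquad(\tilde A^1_n-\tilde A^2_n)(T^2_n-T^1_n)\ge\varepsilon.\tag{B.8}$$

Consider either path, drop the index $r$, and take $n\ge2/\varepsilon$. Let $\Omega_n=\{\varepsilon n\le T_n<\tau_K\}$ and
$$\xi_n=\sqrt n\,(A_{T_n}-A_\infty)\mathbf 1_{\Omega_n},\qquad\eta_n=(\tilde A_n-A_{T_n})\mathbf 1_{\Omega_n}.$$
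By (4.2), $(\xi_n)$ is bounded in $L^2$. Optional sampling gives $\mathbb E[\xi_n\mid\mathcal J_{\varepsilon n}]=0$. The conditional probability of $\Lambda$ given this whole path is an $L^2$-limit of $\mathcal J_t$-measurable variables. It follows that
$$\mathbb E[\xi_n\mathbf 1_\Lambda]\to0.\tag{B.9}$$

On $\Omega_n$, the event $\{J_{T_n+1}=j_n\}$ has conditional probability at least $c_K$ given $\mathcal J_{T_n}$, by Lemma B.2(ii). Therefore, on $\Omega_n$,
$$c_K\,\eta_n^2\le\mathbb E\big[(A_{(T_n+1)\wedge T_{n+1}}-A_{T_n})^2\mid\mathcal J_{T_n}\big]\le\mathbb E\Big[\int_{T_n}^{T_{n+1}}\zeta_t^2\,dt\Bigm|\mathcal J_{T_n}\Big].$$
The intervals $[T_n,T_{n+1})$ are disjoint, so (4.2) gives $\sum_n\mathbb E\eta_n^2<\infty$. Hence $n\,\mathbb E[(\eta^1_n)^2+(\eta^2_n)^2]\to0$ along a subsequence.

The two paths have the same limit $A_\infty$. Along this subsequence, (B.9) therefore yields
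$$\mathbb E\big[\sqrt n\,(\tilde A^1_n-\tilde A^2_n)\mathbf 1_\Lambda\big]=\mathbb E\big[\big(\xi^1_n-\xi^2_n+\sqrt n\,(\eta^1_n-\eta^2_n)\big)\mathbf 1_\Lambda\big]\to0 .$$
By (B.8) the integrand on the left is nonnegative, so it tends to zero in probability. By Proposition 4.4, $(T^2_n-T^1_n)/\sqrt n$ is tight on $\Lambda$. The product in (B.8) thus tends to zero in probability on $\Lambda$ along the subsequence, a contradiction. This proves (B.6), and with it injectivity.

**Step 3: Continuity.** For every $y\in\mathcal Y$ and $t\ge2$, the maximal inequality and (4.2) give
$$\mathbb Q\big(|A_\infty-A_t|>\varepsilon\big)\le\mathbb E^{\mathbb Q}\Big[1\wedge\frac{A_1+B}{K+B}\Big]+\frac{C_K}{\varepsilon^2t}.\tag{B.10}$$

Let $y^m\to y$ in $\mathcal Y$. By (3.2), the decay rates and the transition rates converge locally uniformly. By (3.7), a transition before a small time has small probability for all large $m$. Since the limiting chain does not explode, the law of $J_t$ under $\mathbb Q^m$ converges to its law under $\mathbb Q$. Hence $A^m_t\to A_t$ in law for each $t>0$. In (B.10), let $m\to\infty$, then $t\to\infty$, then $K\to\infty$. This gives $\nu_{y^m}\to\nu_y$.

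**Step 4: Compactness.** We show that if $\nu_{y^m}\to\nu\in\mathcal P$, then $(y^m)$ has a subsequence that converges in $\mathcal Y$. By (4.4), the functions $y^m(\cdot,j_0)$ are locally bounded and tend to zero at $t=0$, uniformly in $m$.

Suppose that $y^m(\cdot,j)$ is locally bounded on $(0,\infty)$, uniformly in $m$, for some state $j$. By convexity the same holds for $A^m(\cdot,j)$, and by Lemma B.2(i) it holds for $y^m$ on the whole level of $j$.

Assume this for the levels $0,\dots,n$. By (3.2), the convex functions $y^m(\cdot,j^+)$, $j\in\mathsf S_n$, are locally bounded above. Pass to a subsequence. Then either one of them is locally bounded, and the induction continues, or all of them tend to $-\infty$ locally uniformly.

We exclude the second alternative. In that case the default rates out of level $n$ tend to zero locally uniformly. With (3.7), this gives $\mathbb Q^m(N_t\le n)\to1$ for each $t$. Along a further subsequence, $y^m$ converges in $C^1_{\rm loc}$ on the levels $0,\dots,n$. The limit $y$ is convex in $t$ and solves the system with the default edges out of level $n$ deleted.

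Let $\bar a(j)=\lim_{t\to\infty}A(t,j)$ for this limit. The increments of $y$ along the remaining edges stay bounded above as $t\to\infty$, so $\bar a$ is nondecreasing along them. On level $n$, (B.2) shows that $\ell_n\cdot u_n$ is a multiple of $e^{-a_nt}$, so $\min_{\mathsf S_n}\bar a=a_n$. Thus $\bar a\le a_n$ on the levels $0,\dots,n$.

Now (B.10) gives, for all large $t$,
$$\nu\big((a_n+2\varepsilon,\infty)\big)\le\frac{C'}{K+B}+\frac{C_K}{\varepsilon^2t},$$
with $C'$ independent of $K$ and $t$. Hence $\nu((a_n,\infty))=0$, contrary to $\nu\in\mathcal P$.

The induction therefore reaches every level. A diagonal subsequence converges locally uniformly, and its limit lies in $\mathcal Y$.

**Step 5: Finitely supported measures.** Let $\nu=\sum_{r=1}^dw_r\delta_{\alpha_r}$, where the $\alpha_r\in\Sigma$ are distinct, all $w_r>0$, and $\max_r\alpha_r>a_*$. For $\omega\in\mathbb R^d$ put
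$$z^r=e^{\omega_r-\alpha_rt}h^{\alpha_r},\qquad\underline u=\sum_rz^r,\qquad\overline u=\Big(\sum_r(z^r)^\kappa\Big)^{1/\kappa}.$$
Then $0<\underline u\le\overline u$. Jensen's inequality with weights $z^r(j)/\underline u(j)$, and the concavity of $G$ in $e^p$, show that the left side of (3.2) is nonnegative at $\log\underline u$. With weights $(z^r(j)/\overline u(j))^\kappa$, the convexity of $G$ in $e^{\kappa p}$ shows that it is nonpositive at $\log\overline u$.

Solve (3.3) backward on $[0,m]$ for the levels $0,\dots,m$, with data $\underline u$ at time $m$ and on level $m+1$. In reversed time this finite system is cooperative, so by comparison its solution lies between $\underline u$ and $\overline u$. Letting $m\to\infty$, the Arzelà–Ascoli theorem gives a solution $u^\omega$ on $[0,\infty)\times\mathsf S$ with
$$\underline u\le u^\omega\le\overline u.\tag{B.11}$$

Let $\nu^\omega$ be the measure of the normalized solution $\log\big(u^\omega/u^\omega(0,j_0)\big)\in\mathcal Y$. Under its pricing measure, the supermartingales $R^r=(z^r/u^\omega)^\kappa$ converge. If $R^r_\infty>0$, then the increments of $\log R^r$ over late intervals on which $J$ is constant tend to zero, which forces $A_\infty=\alpha_r$. By (B.11), $R^r\le1$ and $\sum_rR^r\ge1$. Hence exactly one limit is positive, and it equals one. So $\nu^\omega$ is carried by $\{\alpha_1,\dots,\alpha_d\}$, and
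$$\nu^\omega(\{\alpha_r\})=\mathbb E^{\mathbb Q}[R^r_\infty]\le R^r(0,j_0)\le\exp\Big(\kappa\big(\omega_r-\max_{r'}\omega_{r'}\big)\Big).\tag{B.12}$$

Let $u'$ be another solution satisfying (B.11). Along the paths of the same chain, $u'/u^\omega\ge\max_rz^r/u^\omega\to1$. Lemma B.1 gives $u'\ge u^\omega$, and by symmetry the two are equal. This uniqueness and the Arzelà–Ascoli theorem show that $u^\omega$ is continuous in $\omega$. By Step 3, so is $\nu^\omega$.

Choose $\bar\omega$ with $e^{-2\kappa\bar\omega}<\min_rw_r$. Consider the map that sends $\omega\in[-\bar\omega,\bar\omega]^d$ to the projection onto this cube of
$$\big(\omega_r+w_r-\nu^\omega(\{\alpha_r\})\big)_{r\le d}.$$
By Brouwer's theorem it has a fixed point $\omega$. Suppose that $\nu^\omega\ne\nu$. Then some $r$ has $\nu^\omega(\{\alpha_r\})>w_r$, which forces $\omega_r=-\bar\omega$. Some $r'$ has the reverse inequality, which forces $\omega_{r'}=\bar\omega$. Now (B.12) gives $\nu^\omega(\{\alpha_r\})\le e^{-2\kappa\bar\omega}<w_r$, a contradiction. Thus $\nu^\omega=\nu$.

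**Step 6: Conclusion.** By Proposition 4.2, the map $y\mapsto\nu_y$ takes values in $\mathcal P$. It is injective by Steps 1 and 2, and continuous by Step 3. The measures of Step 5 are dense in $\mathcal P$, so Steps 3 and 4 show that it is onto. Step 4, continuity and injectivity then show that its inverse is continuous. ∎
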